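# A Logarithmic Barrier for Stable Graph Representations Beyond Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion scattering transforms and graph neural networks (GNNs) are stable with respect to the diffusion distance between graphs, and this has been proposed as the reason they work. Stability alone does not single them out, since the spectral gap, the maximum cut and the distance to any fixed graph are stable too.

We prove a dichotomy for all stable representations, with no assumption on their architecture. Those that are limits of message-passing GNNs, uniformly over dense graphs of all sizes, can be estimated from a bounded number of unbiased noisy measurements of the graph, and can be approximated by invariant functions with bounded first and second derivatives. For every other stable representation, both costs are exactly of order $\log n$ on $n$ nodes. We also show that the uniform limits of GNNs over all graphs, sparse or dense, are precisely the representations that are local and uniformly continuous in the diffusion distance.

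## 1 Introduction

A message-passing graph neural network (GNN) alternates averages over neighbors with pointwise nonlinearities. The diffusion scattering transform of Gama, Ribeiro and Bruna (2019) is an untrained network of this kind, modeled on the Euclidean construction of Mallat (2012). Those authors proved stability with respect to the diffusion distance, with constants that do not involve the number of nodes. They suggested that such stability explains why graph convolutions are the appropriate architecture. They also called for stable representations that can tell graphs apart and serve as differentiable losses.

This paper studies the converse. It has three goals: (i) To decide whether size-independent guarantees force message passing. (ii) To determine the cost of leaving it. (iii) To characterize GNNs on all graphs by properties that do not mention layers.

For (i) and (ii), we attach two costs to a stable representation. One is the number of unbiased noisy copies of a graph needed to estimate it. The other is the size of the derivatives of its best smooth, permutation-invariant approximation. Our main result, Theorem 5.4, shows that only two behaviors occur. Both costs are bounded for limits of GNNs, and both are $\Theta(\log n)$ for everything else. Thus the first step beyond message passing has the same order of cost as complete expressive power. For (iii), Theorem 5.8 shows that locality and uniform continuity in the diffusion distance are necessary and sufficient.

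The definitions of the two costs do not refer to neighborhoods, trees or color refinement. These emerge from one construction. Two graphs that message passing confuses can be blown up and measured without bias, in such a way that $c\log n$ independent measurements of one are, with high probability, simultaneously isomorphic to those of the other.

## 2 Related Work

The stability analysis of Gama, Ribeiro and Bruna (2019) has been extended to other filters, perturbations and domains (Gama, Bruna and Ribeiro, 2020; Perlmutter et al., 2023). These results start from an architecture and deduce a bound. We start from the bound.

The separating power of message passing is that of color refinement, also called the 1-dimensional Weisfeiler–Leman test (Xu et al., 2019; Morris et al., 2019). Building on Grebík and Rocha (2022), Böker et al. (2023) proved universal approximation on dense graphs of all sizes, and Amran, Gilat and Levie (2026) treated sparse graphs. These are the results closest to ours. Their targets are assumed continuous in a topology in which message passing already separates points. Here that property is derived. The final approximation step, Lemma 5.3, follows their approach.

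Herbst and Jegelka (2025) showed that typical higher-order networks are discontinuous in the cut distance. Our obstruction applies to continuous representations of any architecture. Estimation of subgraph densities from noisy replicates was studied by Chang, Kolaczyk and Yao (2022), with independent edge errors.

Several classical ideas enter the proofs. The lower bound combines random lifts in the voltage form of Gross and Tucker (1977) with the example showing that the logarithm in the theorem of Alon and Roichman (1994) is necessary. It can be read as a statistical counterpart of the common covering theorem of Leighton (1982). Its use against smooth functions was suggested by the rigidity of smooth functions on $c_0$ (Wells, 1969; Hájek, 1998). The upper bounds use matrix concentration (Tropp, 2012) and entropic smoothing (Nesterov, 2007).

## 3 Problem Set-up

This section fixes the metric, the networks and the two costs. Constants $c,C$ never depend on the number of nodes or measurements.

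### 3.1 Diffusions and Metrics on Graphs

A *graph* $G=(W,f)$ consists of a symmetric non-negative matrix $W$ indexed by a finite set $V$, and a signal $f:V\to[0,1]$. The matrix has positive row sums and total weight one. Loops are allowed. The degrees $\pi=W\mathbf 1$ form a probability measure.

With $D=\mathrm{diag}(\pi)$, the diffusion $P=D^{-1}W$ is self-adjoint on $L^2(\pi)$ and contracts every $L^p(\pi)$. Its kernel with respect to $\pi$ is
$$k(u,v)=\frac{W(u,v)}{\pi(u)\pi(v)}.$$
Operator norms are taken on $L^2(\pi)$. The isometry $f\mapsto D^{1/2}f$ turns $(I+P)/2$ into the lazy diffusion $T$ of Gama, Ribeiro and Bruna. Hence $\|P-P'\|=2\|T-T'\|$ for graphs with equal degrees.

Those authors suggest comparing graphs of different sizes by soft correspondences, which we formalize as follows. A *splitting* of $G$ is obtained by pulling back $k$ and $f$ along a measure-preserving map from a finite probability space onto $(V,\pi)$. Splitting every node into $N$ equal parts gives the blow-up $G^{[N]}$.

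**Definition 3.1.** The diffusion distance is
$$\mathrm d(G,G')=\inf\Big(\|\tilde P-\tilde P'\|+\|\tilde f-\tilde f'\|_2\Big),$$
where the infimum is over splittings of $G$ and $G'$ on a common probability space. A real function $\Phi$ on graphs is a *stable representation* if it is Lipschitz for $\mathrm d$.

Splitting two graphs in the same way changes neither norm, so the triangle inequality follows by gluing couplings. Vector-valued representations are treated coordinatewise.

Let $\mathcal D_\kappa$ be the class of graphs with $k\le\kappa$. It is closed under splitting, and contains all unweighted $n$-node graphs with minimum degree at least $n/\sqrt\kappa$. Every graph belongs to some $\mathcal D_\kappa$.

### 3.2 Diffusion GNNs

A *GNN* is a representation of the form
$$h^{(0)}=f,\qquad h^{(j+1)}=\sigma_j\big(h^{(j)},Ph^{(j)}\big),\qquad \Phi(G)=\sigma\Big(\int h^{(J)}\,d\pi\Big).$$
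Here $\sigma_j,\sigma$ are locally Lipschitz maps between Euclidean spaces, and the $\sigma_j$ act nodewise. The GNN is *smooth* if these maps are $C^\infty$. Each diffusion scattering coefficient is a GNN, and a polynomial in GNNs is again a GNN.

### 3.3 Problem Statement

The functions $\mathrm d(\cdot,G_0)$ are stable and separate any two graphs at positive distance. Stability therefore puts no limit on richness. We ask which stable representations also admit size-independent guarantees in two common uses.

In the first use, the domain is observed repeatedly with noise. A *measurement* of $G$ is a random graph $X$ with the nodes, degrees and signal of $G$, such that $\mathbb E W_X=W_G$. Errors on different edges may be dependent, and $X$ may be sparse.

**Definition 3.2.** The *sample cost* $m_\Phi(n,\kappa,\varepsilon)$ is the least $m$ for which some estimator satisfies
$$\mathbb E\,\big|\hat\Phi(X_1,\dots,X_m)-\Phi(G)\big|\le\varepsilon$$
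for every $G\in\mathcal D_\kappa$ with at most $n$ nodes and all i.i.d. measurements $X_1,\dots,X_m$ of $G$.

In the second use, the representation is a loss to be optimized over graphs. A permutation-invariant function $F$ is *$(L,K)$-smooth* if each $G$ in its domain has a linear functional $\mathcal L_G$ such that
$$|F(G')-F(G)|\le L\|P'-P\|,\qquad |F(G')-F(G)-\mathcal L_G(P'-P)|\le K\|P'-P\|^2 \tag{1}$$
whenever $G'$ has the nodes, degrees and signal of $G$.

**Definition 3.3.** The *smoothness cost* $K_\Phi(n,\kappa,\varepsilon)$ is the infimum of $L+K$ over $(L,K)$-smooth functions that are defined on all graphs with at most $n$ nodes and are within $\varepsilon$ of $\Phi$ on those in $\mathcal D_\kappa$.

The problem is to find how these costs grow with $n$, for every stable $\Phi$.

## 4 Indistinguishable Measurements of Graph Lifts

We begin with an example on the $n$ nodes $(x,y)\in\mathbb F_2\times\mathbb F_2^\ell$. Let $G$ be two cliques with loops, one for each value of $x$. Let $G'$ be the complete bipartite graph between the same two sets. For uniform $z$, translation by $(0,z)$ defines a measurement of $G$, and translation by $(1,z)$ defines a measurement of $G'$.

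Except with probability at most $2^{m+1}/n$, independent draws $z_1,\dots,z_m$ are linearly independent. Some linear form $\varphi$ then equals one on all of them, and $(x,y)\mapsto(x+\varphi(y),y)$ carries each measurement of $G$ to the corresponding measurement of $G'$. About $\log_2 n$ measurements are therefore needed to tell the graphs apart.

This example uses an abelian symmetry that general graphs lack. Nevertheless, a common quotient is enough.

**Definition 4.1.** A graph on $\mathcal C\times[r]$, $r\ge2$, is a *lift* of a matrix $Q$ indexed by $\mathcal C$ if its weight blocks are $W_{cc'}=Q_{cc'}S_{cc'}/r$ with each $S_{cc'}$ doubly stochastic. We call $c$ the *color* of the node $(c,i)$. A *pair of lifts* consists of two lifts of the same $Q$ on the same nodes, with a common signal that depends only on color.

**Proposition 4.2.** *For every pair of lifts $G,G'$ there is an integer $b\ge2$ with the following property. For each $m\ge1$ and $N=b^m$, there are jointly distributed measurements $X$ of $G^{[N]}$ and $X'$ of $G'^{[N]}$, with finitely many outcomes, all lifts of $Q$. For $m$ independent copies $(X_t,X'_t)$, with probability at least $1-2^{-m}$, a single color-preserving permutation carries $X_t$ to $X'_t$ for every $t$.*

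## 5 The Cost of Stable Representations

### 5.1 Upper Bounds and Approximation

The first lemma refines the telescoping argument of Gama, Ribeiro and Bruna. Write $\bar X$ for the graph whose weights are the average of those of $X_1,\dots,X_m$.

**Lemma 5.1.** *Every GNN $\Phi$ is stable, and satisfies $\mathbb E|\Phi(\bar X)-\Phi(G)|\le C/\sqrt m$ for all graphs and all i.i.d. measurements. Every smooth GNN is $(C,C)$-smooth. The constants depend only on the network.*

A general stable representation loses at most a logarithm.

**Lemma 5.2.** *Let $\Phi$ be stable, and fix $\kappa\ge1$ and $\varepsilon>0$. Then $m_\Phi=O(\log n)$ and $K_\Phi=O(\log n)$. The second bound is attained with $L=O(1)$.*

The next lemma shows that pairs of lifts are the only obstruction to approximation by GNNs.

**Lemma 5.3.** *If a stable $\Phi$ takes equal values on every pair of lifts, then on each $\mathcal D_\kappa$ it is a uniform limit of smooth GNNs.*

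### 5.2 The Dichotomy

Together with Proposition 4.2, these lemmas determine the growth of both costs.

**Theorem 5.4.** *Every stable representation $\Phi$ satisfies exactly one of the following.*

**(I)** *On each $\mathcal D_\kappa$, $\Phi$ is a uniform limit of GNNs. For all $\kappa\ge1$ and $\varepsilon>0$,*
$$\sup_n m_\Phi(n,\kappa,\varepsilon)<\infty,\qquad \sup_n K_\Phi(n,\kappa,\varepsilon)<\infty.$$

**(II)** *There are $\kappa_0,\varepsilon_0>0$ such that, for all $\kappa\ge\kappa_0$ and $0<\varepsilon\le\varepsilon_0$, as $n\to\infty$,*
$$m_\Phi(n,\kappa,\varepsilon)=\Theta(\log n),\qquad K_\Phi(n,\kappa,\varepsilon)=\Theta(\log n).$$

In particular, a stable representation that satisfies (1) with size-independent constants is a limit of message-passing networks on each $\mathcal D_\kappa$. The same holds if it can be estimated to every accuracy from $o(\log n)$ measurements, by any method.

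The lower bound does not depend on comparing graphs of different sizes. The following version assumes no invariance under splitting, so it applies in the fixed-size setting of Gama, Ribeiro and Bruna.

**Corollary 5.5.** *Let $G,G'$ be unweighted graphs with signals, on $n_0$ nodes and without isolated nodes, that color refinement does not distinguish. There are $c,C>0$ such that, for every $N\ge2$, every $(L,K)$-smooth function $F$ on graphs with $n_0N$ nodes satisfies*
$$\big|F(G^{[N]})-F(G'^{[N]})\big|\le C\Big(\frac{K}{\log N}+\frac{L}{N^{c}}\Big).$$

A fixed margin thus requires $K\gtrsim\log N$, even if the stability constant $L$ grows like $N^{o(1)}$. This is sharp whenever $\mathrm d(G,G')>0$, by Lemma 5.2 applied to $\mathrm d(\cdot,G)$.

### 5.3 From Local Representations to Diffusion GNNs

In case (I), the approximating network may depend on $\kappa$. We now determine when one network serves all graphs, using the local statistics of Benjamini and Schramm (2001). For a regular multigraph $H$ with a signal, let $\mathcal B_R(H)$ be the law of the rooted ball of radius $R$, with its signal, around a uniform node.

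**Definition 5.6.** A representation $\Phi$ is *local* if $\Phi(H_j)-\Phi(H'_j)\to0$ whenever $H_j,H'_j$ are regular multigraphs of one fixed degree, with signals in one fixed finite set, and $\|\mathcal B_R(H_j)-\mathcal B_R(H'_j)\|_{\rm TV}\to0$ for every $R$.

This condition concerns only bounded-degree graphs and requires no uniformity in the degree. It suffices because every graph is close to a sparse one whose local statistics are computed by message passing.

**Lemma 5.7.** *For each $\varepsilon>0$ there are a degree, a finite set of signal values, and laws $\mu_R(G)$ on the corresponding balls of radius $R$, such that:*

1. *Each probability in $\mu_R(G)$ is a GNN as a function of $G$.*
2. *For all $G$, $R_0$ and $\delta>0$, some regular multigraph $H$ with that degree and those signal values satisfies $\mathrm d(G,H)\le\varepsilon$ and $\|\mathcal B_R(H)-\mu_R(G)\|_{\rm TV}\le\delta$ for all $R\le R_0$.*

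**Theorem 5.8.** *A real function on graphs is a limit of GNNs, uniformly over all graphs, if and only if it is local and uniformly continuous for $\mathrm d$.*

An architecture may therefore inspect cycles or arbitrary subgraphs within a bounded radius and average the results over nodes. If it is stable, message passing reproduces it to any accuracy.

## 6 Examples

Give $K_{3,3}$ and the triangular prism the same constant signal. Both are 3-regular on six nodes, so they form a pair of lifts with one color. The stable representation $\max(\lambda_2(P),0)$ takes the values $0$ and $1/3$ on them. The maximum cut $\max_{|\chi|\le1}\frac12(1-\langle\chi,P\chi\rangle)$ takes the values $1$ and $7/9$. Both representations are thus in case (II). The blow-ups have spectral gap bounded away from zero, so a small gap of the underlying graph is not the cause.

Two further examples delimit the hypotheses. The function $\operatorname{tr}P$ is linear and separates the graphs of Section 4, with $L\le n$. Some bound on $L$ is therefore necessary.

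The 4-cycle density $\operatorname{tr}P^4$ separates $K_{3,3}$ from the prism, and satisfies (1) with constants $O(\kappa)$ inside $\mathcal D_\kappa$. It matters, then, that smoothness is required on sparse graphs too. By Corollary 5.5, no invariant extension from $\mathcal D_\kappa$, $\kappa\ge2$, can keep these constants bounded.

## 7 Conclusions

Among representations that are stable in the diffusion distance, limits of GNNs are exactly those with size-independent sample cost, and exactly those with size-independent smoothness cost. All others incur a cost of order $\log n$. With locality, the approximation becomes uniform over all graphs.

Two questions remain. The constant $b$ in Proposition 4.2 grows very quickly with the pair of graphs, and we have not found its best order. We have also not determined whether size-independent smoothness implies locality, which would make the approximation in case (I) uniform over all graphs.

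## A Proof of Proposition 4.2

**Decomposition.** By Birkhoff's theorem, each $S_{cc'}$ and each $S'_{cc'}$ is a convex combination of permutation matrices. Let $\mathcal E$ be the set of tuples $e=(c_e,c'_e,\sigma_e,\sigma'_e)$ of two colors and two permutations of $[r]$. Let $w_e$ be the product of $Q_{c_ec'_e}$, the coefficient of $\sigma_e$ in $S_{c_ec'_e}$, and the coefficient of $\sigma'_e$ in $S'_{c_ec'_e}$.

For a permutation $\tau$ of a finite set $Y$, consider the matrix on $\mathcal C\times Y$ with entry $1/|Y|$ at each position $((c_e,y),(c'_e,\tau y))$ and zero elsewhere. Denote its symmetric part by $\Lambda_e(\tau)$. Then
$$W=\sum_e w_e\Lambda_e(\sigma_e),\qquad W'=\sum_e w_e\Lambda_e(\sigma'_e).$$
For arbitrary permutations $\tau_e$ of $Y$, the matrix $\sum_e w_e\Lambda_e(\tau_e)$ is a lift of $Q$. Its degrees are $p_c/|Y|$, where $p_c=\sum_{c'}Q_{cc'}$.

**A free affine action.** Let $\Gamma=\mathrm{Sym}(r)\times\mathrm{Sym}(r)$ and $\gamma_e=(\sigma_e,\sigma'_e)$. The group acts on $(\mathbb Z/|\Gamma|\mathbb Z)^\Gamma$ by left translation of coordinates. It preserves the subgroup $M$ of vectors with coordinate sum $0$ and the coset $A$ of vectors with sum $1$.

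The action on $A$ is free. Indeed, a vector fixed by a subgroup $\Gamma_0$ is constant on its cosets, so its sum vanishes modulo $|\Gamma_0|$. A sum of $1$ forces $|\Gamma_0|=1$. Choosing one point in each orbit gives a map $\phi:A\to\Gamma$ with $\phi(\gamma x)=\gamma\phi(x)$.

**The measurements.** Fix an integer $a\ge|\mathcal E|\log_2|M|+2$. Put $b=|M|^a$, $\ell=am-1$ and $B=A\times M^\ell$, so that $|B|=N$. Let $\Gamma$ act diagonally on $B$. Draw independent uniform $z_e\in M^{\ell+1}$ and define permutations of $[r]\times B$ by
$$\tau_e(i,x)=(\sigma_e i,\ \gamma_e x+z_e),\qquad \tau'_e(i,x)=(\sigma'_e i,\ \gamma_e x+z_e).$$
Let $X$ and $X'$ have weights $\sum_e w_e\Lambda_e(\tau_e)$ and $\sum_e w_e\Lambda_e(\tau'_e)$. For each $x$, the point $\gamma_e x+z_e$ is uniform on $B$. Hence these are measurements of $G^{[N]}$ and $G'^{[N]}$.

**The isomorphism.** Take $m$ independent copies, with translations $z_{e,t}=(z^0_{e,t},\dots,z^\ell_{e,t})$. The arrays $z^j=(z^j_{e,t})_{e,t}$ are independent and uniform in the abelian group $Z=M^{\mathcal E\times[m]}$.

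If $z^1,\dots,z^\ell$ do not generate $Z$, they all lie in the kernel of some nontrivial character. This has probability at most $|Z|2^{-\ell}\le2^{1-2m}\le2^{-m}$. Outside this event, $z^0=\sum_{j\ge1}y_jz^j$ for some integers $y_j$. The map
$$u:B\to A,\qquad u(x)=x^0-\sum_{j\ge1}y_jx^j,$$
then satisfies $u(\gamma_e x+z_{e,t})=\gamma_e u(x)$ for all $e,t$. Writing $\phi(u(x))=(\alpha(x),\alpha'(x))$, we obtain
$$\alpha(\gamma_e x+z_{e,t})=\sigma_e\alpha(x),\qquad \alpha'(\gamma_e x+z_{e,t})=\sigma'_e\alpha'(x).$$
The permutation $\Theta(i,x)=(\alpha'(x)\alpha(x)^{-1}i,\ x)$ therefore satisfies
$$\Theta\tau_{e,t}(i,x)=\big(\sigma'_e\alpha'(x)\alpha(x)^{-1}i,\ \gamma_e x+z_{e,t}\big)=\tau'_{e,t}\Theta(i,x).$$
Applied within each color, it carries every $X_t$ to $X'_t$. ∎

## B Proof of Lemma 5.1

Since $P$ contracts $L^\infty$, all features stay in compact sets determined by the network. For two graphs on the same probability space,
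$$\|h'^{(j+1)}-h^{(j+1)}\|_2\le C\Big(\|h'^{(j)}-h^{(j)}\|_2+\|(P'-P)h^{(j)}\|_2\Big).$$
Iterating gives stability, because the layers commute with splitting.

Now take $G'=\bar X$. The features $h^{(j)}$ of $G$ are deterministic, so independence gives $\mathbb E\|(P_{\bar X}-P)h^{(j)}\|_2^2\le\|h^{(j)}\|_2^2/m$. This proves the sampling bound.

For a smooth network, differentiate along $P_t=P+tE$, where $E=P'-P$ and $0\le t\le1$. The first two derivatives of $P_th$ are $P_t\dot h+Eh$ and $P_t\ddot h+2E\dot h$. Since $P_t$ contracts $L^1$ and $L^2$, the chain rule and induction give
$$\|\dot h^{(j)}\|_2\le C\|E\|,\qquad \|\ddot h^{(j)}\|_1\le C\|E\|^2.$$
Here the terms containing second derivatives of $\sigma_j$ are quadratic in first derivatives, and so are controlled in $L^1$. Taylor's formula yields (1). ∎

## C Proof of Lemma 5.2

**Sample cost.** The matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3), applied to independent centered self-adjoint summands of norm at most $2/m$, gives
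$$\Pr(\|P_{\bar X}-P\|\ge s)\le2ne^{-ms^2/32}.$$
By stability, the estimator $\Phi(\bar X)$ has expected error $O(\sqrt{\log(2n)/m})$.

**Passage to graphons.** Let $\overline{\mathcal D}_\kappa$ consist of the measurable pairs $(k,f)$ on $[0,1]$ with $k$ symmetric, $0\le k\le\kappa$, $\int k(s,t)\,dt=1$ almost everywhere, and $0\le f\le1$. Their cut distance is the infimum of $\|k-k'\|_\square+\|f-f'\|_1$ over measure-preserving relabelings. We use two published facts about bounded non-negative kernels with bounded signals.

- For fixed bounds, they form a compact space in the cut distance (Levie, 2023, Theorem 3.6). The subset $\overline{\mathcal D}_\kappa$ is closed.
- Convergence in this distance is equivalent to convergence of all the densities
$$t_{H,a}(k,f)=\int\prod_{i\in V(H)}f(s_i)^{a_i}\prod_{ij\in E(H)}k(s_i,s_j)\,ds,$$
where $H$ is simple and the $a_i$ are non-negative integers (Herbst and Jegelka, 2025, Theorem 3.2 and Corollary 3.3). An affine change of kernel extends this to bounded signed kernels.

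Averaging $(k,f)$ over a finite partition gives a graph in $\mathcal D_\kappa$. The operator norm is at most the $L^2$ norm of the kernel, so we may define $\Phi(k,f)$ as the limit along averages converging in $L^2$. This works on any standard probability space. The extension is invariant under measure-preserving pullbacks and is Lipschitz in $\|P-P'\|+\|f-f'\|_2$.

Interpolation between the $L^1\to L^\infty$ and $L^\infty\to L^1$ norms gives $\|P-P'\|^2\le C\kappa\|k-k'\|_\square$. Hence $\Phi$ is continuous on $\overline{\mathcal D}_\kappa$.

**A separating family.** For real $g\in C_c^\infty(\mathbb R\setminus\{0\})$, let $k^g$ be the kernel of $g(P)$. Write $g(P)=Pg_1(P)P$ with $g_1(\lambda)=g(\lambda)/\lambda^2$. Since $\|k(s,\cdot)\|_2^2\le\kappa$, we have $|k^g|\le\kappa_g:=\kappa\|g_1\|_\infty$. Fourier inversion and Duhamel's formula give, for self-adjoint $E$,
$$\Big\|\frac{d^j}{dt^j}g(P+tE)\Big\|\le C_g\|E\|^j,\qquad j=1,2. \tag{2}$$

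The functions $t_{H,a}(k^g,f)$ are therefore continuous on $\overline{\mathcal D}_\kappa$. They also separate its points. If they agree on two pairs, then $(k^g,f)$ and $(k'^g,f')$ are at cut distance zero for every $g$, and we may let $g(\lambda)\to\lambda$ uniformly on $[-1,1]$.

By Stone–Weierstrass, $\Phi$ is within $\varepsilon$ of a polynomial in finitely many of these functions. It suffices to extend each of them invariantly from $\mathcal D_\kappa$ to all graphs with at most $n$ nodes, with value and first derivative $O(1)$ and second derivative $O(\log n)$. Such bounds are preserved by a fixed polynomial.

**A smooth rank cutoff.** Suppose $g=0$ on $[-\eta,\eta]$. Put
$$R=\lceil4\kappa/\eta^2\rceil,\qquad \beta=4R\eta^{-2}\log(n+R).$$
Pad $P$ with $R$ zero rows and columns. Let $B(P)$ be the restriction to antisymmetric $R$-tensors of
$$\frac1R\sum_{i=1}^R I^{\otimes(i-1)}\otimes P^2\otimes I^{\otimes(R-i)}.$$
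Its top eigenvalue $\lambda_*$ is the mean of the $R$ largest eigenvalues of $P^2$, and its dimension is at most $(n+R)^R$. Thus $s(P)=\beta^{-1}\log\operatorname{tr}e^{\beta B(P)}$ satisfies
$$\lambda_*\le s(P)\le\lambda_*+\eta^2/4.$$

The first two derivatives of $B\mapsto\beta^{-1}\log\operatorname{tr}e^{\beta B}$ are bounded by $1$ and $\beta$ with respect to the operator norm (Nesterov, 2007). For $\|P\|\le1$, those of $s$ are therefore bounded by $2$ and $4\beta+2$. On $\mathcal D_\kappa$ we have $\operatorname{tr}P^2\le\kappa$, so $s\le\eta^2/2$.

On the open set $\{s<\eta^2\}$, the operator $g(P)$ has rank less than $R$. Its first two directional derivatives are limits of finite differences, so they have rank at most $3R$. By (2), their kernels satisfy
$$\|\dot k^g\|_2\le C\|E\|,\qquad \|\ddot k^g\|_2\le C\|E\|^2.$$

Choose a smooth $\chi$ equal to one on $(-\infty,\eta^2/2]$ and zero on $[3\eta^2/4,\infty)$. Choose $\vartheta\in C_c^\infty(\mathbb R)$ equal to the identity on $[-\kappa_g,\kappa_g]$. Define
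$$F(G)=\chi(s(P))\;t_{H,a}(\vartheta\circ k^g,f).$$
This function is invariant and bounded, and equals $t_{H,a}(k^g,f)$ on $\mathcal D_\kappa$. By Cauchy–Schwarz, the first two derivatives of its second factor are at most $C\|\dot k^g\|_2$ and $C(\|\ddot k^g\|_2+\|\dot k^g\|_2^2)$. The product rule gives the required bounds. ∎

## D Proof of Lemma 5.3

Let $\mathcal H$ be the countable set of expressions built from $1$ and $f$ by products and applications of $P$. Each takes values in $[0,1]$. The integral $t_h=\int h$ is a smooth GNN and is continuous on $\overline{\mathcal D}_\kappa$. By compactness and Stone–Weierstrass, it suffices to show that $\Phi(k,f)=\Phi(k',f')$ whenever all the $t_h$ agree.

Let $\tau,\tau':[0,1]\to Y=[0,1]^{\mathcal H}$ record the values of all expressions in the two graphons. Since $\mathcal H$ is closed under products, these maps have the same moments, and hence the same law $\nu$. For the same reason, the coordinates $y_h$ span a dense subspace of $L^2(\nu)$.

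We have $P(y_h\circ\tau)=y_{Ph}\circ\tau$, and likewise for $P'$ and $\tau'$. Thus $P$ preserves functions of $\tau$, $P'$ preserves functions of $\tau'$, and both induce the same operator $\bar P$ on $L^2(\nu)$.

Conditional quantiles give a measure-preserving map $\xi:Y\times[0,1]\to[0,1]$ with $\tau(\xi(y,s))=y$ almost everywhere, and a similar map $\xi'$. Pull the graphons back by these maps. They now have the same signal $y_f$, and both operators act as $\bar P$ on functions of $y$.

Average both over the product of a finite partition $\mathcal C$ of $Y$, with null cells discarded, and the partition of $[0,1]$ into $r$ equal intervals. In either resulting graph, the total weight from $(c,i)$ to color $c'$ is $\langle\mathbf 1_c,\bar P\mathbf 1_{c'}\rangle/r$, independently of $i$. By symmetry the same holds for column sums. The graphs are thus a pair of lifts, and $\Phi$ agrees on them.

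Along generating sequences of partitions, the averages converge in $L^2$. Hence $\Phi(k,f)=\Phi(k',f')$. ∎

## E Proof of Theorem 5.4

The two cases are mutually exclusive. If $\Phi$ agrees on every pair of lifts, Lemmas 5.3 and 5.1 give (I).

Otherwise, fix a pair with $\Delta=|\Phi(G)-\Phi(G')|>0$. Let $\kappa_0$ bound both kernels and put $\varepsilon_0=\Delta/5$. The upper bounds in (II) are Lemma 5.2.

For the lower bounds, take any $m\ge1$ with $|\mathcal C|rb^m\le n$. The largest such $m$ has order $\log n$. Apply Proposition 4.2, and let $\Omega$ be the event on which the permutation $\Theta$ exists. Set $\Theta$ equal to the identity off $\Omega$. Stability implies that blow-ups and permutations do not change $\Phi$.

**Sample cost.** Let $\omega$ be an independent uniform color-preserving permutation, and put $\omega'=\omega\Theta^{-1}$. Then $\omega'$ is also uniform and independent of the measurements.

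Given $\omega$, the graphs $\omega X_t$ are i.i.d. measurements of $\omega G^{[N]}$. Given $\omega'$, the graphs $\omega'X'_t$ are i.i.d. measurements of $\omega'G'^{[N]}$. On $\Omega$ the two samples are equal. The two expected errors of any estimator therefore sum to at least
$$\Delta\Pr(\Omega)\ge\Delta/2>2\varepsilon.$$
This holds for every admissible $m$, so $m_\Phi\ge c\log n$ for large $n$.

**Smoothness cost.** Let $F$ be $(L,K)$-smooth. Averaging weight matrices, define
$$Y_t=\frac1m\Big(X_1+\dots+X_t+(m-t)G^{[N]}\Big).$$
These graphs have the same degrees and signal. Each increment $P_{Y_t}-P_{Y_{t-1}}$ has norm at most $2/m$ and conditional mean zero given $Y_{t-1}$. The linear terms in (1) thus vanish in expectation, and
$$\big|\mathbb EF(\bar X)-F(G^{[N]})\big|\le4K/m.$$
Since $|F(\bar X)-F(G^{[N]})|\le2L$, it follows that
$$\Big|\mathbb E\big[(F(\bar X)-F(G^{[N]}))\mathbf 1_\Omega\big]\Big|\le4K/m+2L\,2^{-m}.$$
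The same holds for $G'$. On $\Omega$, invariance gives $F(\bar X)=F(\bar X')$. Subtracting, and dividing by $\Pr(\Omega)\ge1/2$, we obtain
$$\big|F(G^{[N]})-F(G'^{[N]})\big|\le\frac{16K}{m}+8L\,2^{-m}. \tag{3}$$
If $F$ approximates $\Phi$ within $\varepsilon\le\Delta/5$, the left side is at least $3\Delta/5$. The right side is at most $16(L+K)/m$. Hence $K_\Phi\ge c\log n$ for large $n$. ∎

## F Proof of Corollary 5.5

The final partitions produced by color refinement have matching class sizes $n_c$, signal values, and numbers of neighbors between classes. Let $r\ge2$ be a common multiple of the $n_c$. Splitting each node of color $c$ into $r/n_c$ equal parts gives a pair of lifts $G_0,G'_0$. Let $Q$, $p_c$ and $b$ be as in Appendix A.

For bounded $N$, the claim follows from the first inequality in (1). For large $N$, take the largest $m$ with $rb^m\le\sqrt N$, and let $N_1$ be the largest multiple of $rb^m$ not exceeding $N$. Splitting each node of color $c$ in $G_0^{[b^m]}$ into $n_cN_1/(rb^m)$ equal parts gives $G^{[N_1]}$. The measurements of Proposition 4.2 and their isomorphism therefore transfer to $G^{[N_1]}$ and $G'^{[N_1]}$.

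For each graph $Z$ in this construction, define $Z^+$ by adding $n_c(N-N_1)$ nodes of each color $c$. Give every node of that color mass $p_c/(n_cN)$. Keep the kernel between old nodes, and use the kernel $Q_{cc'}/(p_cp_{c'})$ whenever an endpoint is new. This value is the average kernel from any old node of color $c$ to color $c'$, so the prescribed masses are the degrees of $Z^+$.

The map $Z\mapsto Z^+$ is affine and respects color-preserving isomorphisms. Hence the proof of (3) applies to $(G^{[N_1]})^+$ and $(G'^{[N_1]})^+$.

Their kernels differ from those of $G^{[N]}$ and $G'^{[N]}$ by a bounded amount on a set of measure at most $2/\sqrt N$. The operator norm errors are thus $O(N^{-1/4})$, and
$$\big|F(G^{[N]})-F(G'^{[N]})\big|\le16K/m+8L\,2^{-m}+CLN^{-1/4}.$$
Since $m\ge c\log N$, the result follows. ∎

## G Proof of Lemma 5.7

Choose an even $d\ge4$ with $4/\sqrt d+2/d\le\varepsilon$. The degree will be $d^2$ and the signal values will be $a\in\{0,1/d,\dots,1\}$. Let $\phi_a$ be the piecewise linear partition of unity on this grid.

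**The laws.** Take the $d^2$-regular tree with edges indexed by $i\in[d]$, with $d$ edges of each index at every node. Assign types $(v,u_1,\dots,u_d)\in V^{d+1}$ as follows, calling $v$ the *base*.

At the root, draw $v\sim\pi$ and then independent $u_i\sim P(v,\cdot)$. A child reached by an $i$-edge from type $(v,u_1,\dots,u_d)$ has base $u_i$ and $i$th coordinate $v$. Its other coordinates are fresh independent draws from $P(u_i,\cdot)$. Finally, each node with base $v$ independently receives signal $a$ with probability $\phi_a(f(v))$. Let $\mu_R(G)$ be the resulting law of the ball, with types and edge indices forgotten.

The draws form a Markov chain indexed by a finite tree that does not depend on $G$, and each base is a specified one of these draws. The probability of a signal pattern is the expectation of a product of factors $\phi_a(f(\cdot))$ over this tree. Summing from the leaves expresses it through products, applications of $P$, and a final integral. It is therefore a GNN, which proves the first assertion.

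**The graph.** Small changes of $W$ change the associated step kernel and signal on $[0,1]$ little in $L^2$. By Lemma 5.1, we may thus assume that $W$ is rational, at a cost of $1/d$ in distance and $\delta/2$ in the laws.

For large, suitably divisible $N$, create $N\pi(v)\prod_iP(v,u_i)$ nodes of each type. The class $Y_i(v,u)$ of nodes with base $v$ and $u_i=u$ has size $s=NW(v,u)$, as does $Y_i(u,v)$.

For all large $s$ there is a $d$-regular graph $Z_s$ on $[s]$ with nontrivial eigenvalues at most $2\sqrt d$ in absolute value and with $o(s)$ cycles of each fixed length. A random regular graph has these properties, by Friedman (2008) and a first-moment count of cycles.

Number each nonempty class uniformly at random, independently. Join nodes of $Y_i(v,u)$ and $Y_i(u,v)$ by an $i$-edge when their numbers are adjacent in $Z_s$. Assign signals by the rule above. The result $H$ is $d^2$-regular.

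**Distance.** Let $S_i$ average over $i$-neighbors, and let $K_i$ average over the whole opposite class. Then
$$P_H=\frac1d\sum_iS_i,\qquad \|S_i-K_i\|\le\frac2{\sqrt d}.$$
Let $E$ and $E_i$ be the conditional expectations given $v$ and $(v,u_i)$, respectively. We have $K_i=E_iK_iE_i$, and $\tilde P=EK_iE$ is the diffusion of the splitting of $G$ defined by the base map.

The $u_i$ are independent given $v$, so the projections $\Pi_i=E_i-E$ are mutually orthogonal. Hence $\|\sum_i\Pi_iB_i\|\le\sqrt d$ for any contractions $B_i$. Applying this and its adjoint to
$$K_i-\tilde P=\Pi_iK_iE_i+EK_i\Pi_i$$
gives $\|P_H-\tilde P\|\le4/\sqrt d$. Signals change by at most $1/d$, so the distance bound holds for every outcome.

**Local statistics.** Explore a fixed-radius ball around a uniform node, revealing the numberings only as needed. Each newly revealed number is uniform among the unused numbers of its class. Each newly revealed node is uniform among the nodes of its class whose numbers are still hidden.

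Only boundedly many are revealed, all nonempty classes have size proportional to $N$, and $Z_s$ is locally a tree at all but $o(s)$ vertices. With probability tending to one no node is met twice, and the types converge in law to the process defining $\mu_R(G)$.

The same exploration from two independent roots gives two independent copies in the limit. Thus each ball frequency has mean tending to its probability under $\mu_R(G)$ and variance tending to zero. For large $N$, some outcome is within $\delta/2$ for all $R\le R_0$. ∎

## H Proof of Theorem 5.8

GNNs are stable by Lemma 5.1. They are local because each feature depends on a ball of fixed radius. Locality and uniform continuity both pass to uniform limits.

Conversely, let $\Phi$ be local, with modulus of continuity $\omega$. Collect all the GNNs in Lemma 5.7, for all radii and $\varepsilon=1,1/2,1/3,\dots$, into a map $\mathbf t$ from graphs to the compact metric space $[0,1]^{\mathbb N}$.

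Suppose $\mathbf t(G_j)-\mathbf t(G'_j)\to0$ coordinatewise, and fix one of these values of $\varepsilon$. Apply Lemma 5.7 with $R_0=j$ and $\delta=1/j$ to obtain $H_j,H'_j$. For every radius, the difference of their ball laws tends to zero. By locality, $\Phi(H_j)-\Phi(H'_j)\to0$. Hence
$$\limsup_j|\Phi(G_j)-\Phi(G'_j)|\le2\omega(\varepsilon).$$

Letting $\varepsilon\to0$ shows that $\Phi$ is a well-defined, uniformly continuous function of $\mathbf t$. It extends to the compact closure of the range of $\mathbf t$. By Stone–Weierstrass it is a uniform limit of polynomials in finitely many coordinates, and each such polynomial is a GNN. ∎
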